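\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Sol}{Sol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mt}[1]{\mathtt{#1}}

\title{A short proof of the decision diagram relaxation theorem\\ for mixed-integer nonlinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davarnia, Kiaghadi and Qiu solve bounded mixed-integer nonlinear programs (MINLPs) by relaxing each constraint with a decision diagram (DD) of limited width. Their main theorem states that the convex hull of the paths of this diagram contains the feasible set, even when the constraint is non-separable and nodes are merged arbitrarily. In this paper, we prove the theorem in full generality by one short induction. The argument attaches to every node the convex hull of the paths that reach it. The projections of this polytope are the intervals on which the construction computes its bounds, and at the terminal node the polytope is the relaxation itself. Hence a single membership relation both justifies the bounds and gives the conclusion. We also deduce the convergence of the relaxations under spatial branching, for diagrams of any width.
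\end{abstract}

\section{Introduction}\label{sec:intro}

A global solver for MINLPs needs convex relaxations that retain every feasible point. Davarnia, Kiaghadi and Qiu \cite{DKQ} obtain such relaxations from DDs, using only lower bounds on the terms of a constraint over boxes. Their cutting planes and dual bounds rest on the inclusion
\[
\conv(\mc{G})\subseteq\conv(\Sol(\mt{D})),
\]
where $\mc{G}$ is the feasible set of a constraint and $\Sol(\mt{D})$ is the set of points encoded by its diagram \cite[Theorem~3.1]{DKQ}.

For non-separable constraints, the bound computed at a node depends on all the paths that reach it. Merging nodes therefore changes the later layers, and it can even shrink the relaxation \cite[Examples~3.1 and~3.2]{DKQ}. So the theorem does not follow by comparing the merged diagram with the unmerged one. We give a direct proof that looks at only two consecutive layers at a time.

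\subsection{Related Work}\label{sub:related}

Relaxed DDs originate in \cite{AHHT}. They were applied to separable nonlinear constraints in \cite{DvH} for integer variables and in \cite{Dav} for continuous variables; see also \cite{DK}. Hooker \cite{Hooker} gives general conditions for valid merging in a dynamic program. These require the transitions to preserve a relaxation order on states, whereas the theorem considered here allows bounds with no monotonicity at all.

The closest work is the proof in \cite{DKQ}. It first treats diagrams without merging \cite[Proposition~3.3]{DKQ}. Given a feasible point, it builds a root-to-terminal sequence of nodes joined by prescribed pairs of arcs, and bounds the states along the sequence by induction. Each step returns to the earlier arcs of the sequence to check that the bounds apply to the point. The last layer is handled separately, and the $2^n$ paths along the sequence are then identified with the vertices of a box containing the point. A second induction, with cases for merged and unmerged nodes, gives the theorem.

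Qiu and Davarnia \cite[Section~3]{QD} justify a variant with interval labels in one sentence, again by covering the feasible set with boxes. They start from a pruning test that is specified to use a valid lower bound on all completions, and refer to \cite{DKQ} for computing it. For the construction of \cite{DKQ}, one must still show that the accumulated and merged states are such bounds, and then pass from intervals to their endpoints.

We borrow three ideas. The inequality between a state and a partial sum of the constraint is taken from \cite{DKQ}. Carrying convex hulls of partial solutions through a layered graph is the polytope propagation of Pachter and Sturmfels \cite{PS}. Proving soundness through an invariant that survives convex joins is standard in abstract interpretation \cite{CH}.

\subsection{Contributions}\label{sub:contrib}

\textbf{A simpler proof.}
Our contribution is the choice of invariant. The earlier arguments place a feasible point in the box of a sequence of nodes. We only place its initial coordinates in the convex hull attached to one node. This removes the node sequence, the return to earlier arcs, and the final passage from a box to its vertices. Merged nodes, unmerged nodes and the terminal are all handled by the same step, so no preliminary result on unmerged diagrams is needed. The proof uses no outside result.

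\medskip\noindent
\textbf{Consequences.}
The same polytopes yield the two auxiliary propositions of \cite{DKQ} on arc reduction and relative sub-domains. The proof also applies when dominated nodes are deleted. In that setting the covering by boxes can fail (Example~\ref{ex:delete}), so the two arguments rest on different facts.

\medskip
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:construction} states the construction and proves the theorem. Section~\ref{sec:sbb} treats convergence under branching, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent
\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\vc{x}_H$ for the restriction of a vector $\vc{x}$ to the indices in $H$. The map $\proj_l$ extracts coordinate $l$. The space $\R^0$ consists of the empty vector. Result numbers in \cite{DKQ} refer to its revised, three-author version.

\section{Problem Definition}\label{sec:problem}

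For $i\in[n]$, let the domain $\mc{D}_i\neq\emptyset$ of $x_i$ be a compact interval if $x_i$ is continuous, and the set of integers in a compact interval otherwise. Put $\mc{D}=\prod_{i=1}^n\mc{D}_i$. We study the set
\[
\mc{G}=\{\vc{x}\in\mc{D}\mid g(\vc{x})\le b\},
\qquad
g(\vc{x})=\sum_{k=1}^q g_k(\vc{x}_{H_k}),
\]
where the index sets $H_k\subseteq[n]$ are nonempty and the $g_k$ are arbitrary real-valued functions. Each $\mc{D}_i$ is given as a finite union of nonempty \emph{sub-domains} $\mc{D}_i^j$, $j\in L_i$, of the same type as $\mc{D}_i$. Both the index sets and the sub-domains may overlap.

\section{DD Construction}\label{sec:construction}

Section~\ref{sub:background} introduces the polytope of a node, and Section~\ref{sub:relaxed} contains the algorithm and the proof. Section~\ref{sub:consequences} records consequences on which the proof does not depend.

\subsection{Background on DDs}\label{sub:background}

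A DD $\mt{D}$ is a finite directed multigraph with node layers $\mt{U}_1=\{\mt{r}\},\mt{U}_2,\dots,\mt{U}_{n+1}=\{\mt{t}\}$. Every arc goes from one layer to the next and carries a real label. For $\mt{u}\in\mt{U}_i$, let $\Sol(\mt{u})\subseteq\R^{i-1}$ be the set of label vectors of the $\mt{r}$-$\mt{u}$ paths, and put $\Sol(\mt{D})=\Sol(\mt{t})$. For $l<i$, the \emph{relative sub-domain} $\mc{D}_l(\mt{u})$ is the smallest interval that contains the $l$-th label of every such path.

\begin{definition}
The \emph{polytope of a node} $\mt{u}$ is $\mc{P}(\mt{u})=\conv(\Sol(\mt{u}))$.
\end{definition}

These polytopes serve only in the analysis and are never computed. We use two properties. First, projection commutes with taking convex hulls, so
\begin{equation}\label{eq:proj}
\proj_l\mc{P}(\mt{u})=\mc{D}_l(\mt{u}).
\end{equation}
Second, if arcs with labels $\alpha\le\beta$ go from $\mt{u}$ to $\mt{v}$, then
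\begin{equation}\label{eq:prism}
\mc{P}(\mt{u})\times[\alpha,\beta]\subseteq\mc{P}(\mt{v}).
\end{equation}
Indeed, the convex set $\mc{P}(\mt{v})$ contains $\Sol(\mt{u})\times\{\alpha,\beta\}$. It therefore contains $(\vc{y},\alpha)$ and $(\vc{y},\beta)$ for each $\vc{y}\in\mc{P}(\mt{u})$, and the segment between them.

\subsection{Relaxed DD for Non-Separable Constraints}\label{sub:relaxed}

Algorithm~\ref{alg:dd} restates \cite[Algorithm~3]{DKQ}. It gives each node $\mt{u}$ a \emph{state} $\mt{s}(\mt{u})$ and limits the size of the diagram in two ways. \emph{Merging} replaces a group of nodes in a layer by one node, which receives all their incoming arcs and the least of their states. \emph{Arc reduction} keeps, among parallel arcs, only those with the least and the greatest label.

The value $\mt{s}(\mt{t})=-\infty$ is a convention that the algorithm never reads. We require the bounds in line~\ref{ln:bound} only at points of $\mc{D}$, so every choice of bounds allowed in \cite{DKQ} is allowed here.

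\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The relaxed DD of Davarnia, Kiaghadi and Qiu}\label{alg:dd}
\KwData{The set $\mc{G}$, the sub-domains $\mc{D}_i^j$, a width limit $\omega$, and a merging policy}
\KwResult{A DD $\mt{D}$}
start with the nodes $\mt{r}$ and $\mt{t}$, and set $\mt{s}(\mt{r})=0$ and $\mt{s}(\mt{t})=-\infty$\;
\For{$i=1,\dots,n$}{
  \ForAll{$\mt{u}\in\mt{U}_i$, $j\in L_i$}{
    for each $k$ with $\max H_k=i$, choose a real number $\eta_k$ with $\eta_k\le g_k(\vc{x}_{H_k})$ whenever $\vc{x}\in\mc{D}$, $x_i\in\mc{D}_i^j$, and $x_l\in\mc{D}_l(\mt{u})$ for all $l\in H_k\setminus\{i\}$\label{ln:bound}\;
    set $\xi=\mt{s}(\mt{u})+\sum_{k:\,\max H_k=i}\eta_k$\;
    \uIf{$i<n$}{
      join $\mt{u}$ to the node of state $\xi$ in $\mt{U}_{i+1}$, created if absent, by two arcs labeled $\min\mc{D}_i^j$ and $\max\mc{D}_i^j$\;
    }
    \ElseIf{$\xi\le b$}{
      join $\mt{u}$ to $\mt{t}$ by two arcs labeled $\min\mc{D}_i^j$ and $\max\mc{D}_i^j$\;
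    }
  }
  if $i<n$, merge groups chosen by the policy until $|\mt{U}_{i+1}|\le\omega$\;
  optionally, apply arc reduction to the arcs entering $\mt{U}_{i+1}$\;
}
\end{algorithm}

The paths into $\mt{U}_i$ are final when iteration $i$ begins. Thus the intervals $\mc{D}_l(\mt{u})$ in line~\ref{ln:bound} are those of the finished diagram.

\begin{theorem}[{\cite[Theorem~3.1]{DKQ}}]\label{thm:main}
For any sub-domains, lower bounds, width limit and merging policy, the output $\mt{D}$ of Algorithm~\ref{alg:dd} satisfies $\conv(\mc{G})\subseteq\conv(\Sol(\mt{D}))$.
\end{theorem}

\begin{proof}
The right-hand side is the convex set $\mc{P}(\mt{t})$, so we fix $\vc{x}\in\mc{G}$ and show that $\vc{x}\in\mc{P}(\mt{t})$. Put $\sigma_i=\sum_{k:\,\max H_k<i}g_k(\vc{x}_{H_k})$, so that $\sigma_1=0$ and $\sigma_{n+1}=g(\vc{x})\le b$. We claim that every layer $\mt{U}_i$ has a node $\mt{u}$ with
\begin{equation}\label{eq:inv}
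(x_1,\dots,x_{i-1})\in\mc{P}(\mt{u})
\qquad\text{and}\qquad
\mt{s}(\mt{u})\le\sigma_i.
\end{equation}
The root satisfies \eqref{eq:inv}, and the claim for $i=n+1$ gives the theorem.

Let $\mt{u}\in\mt{U}_i$ satisfy \eqref{eq:inv}, where $i\le n$. Consider the step of the algorithm for $\mt{u}$ and a sub-domain containing $x_i$. By \eqref{eq:proj}, the bounds in line~\ref{ln:bound} apply to $\vc{x}$, so
\[
\xi\;\le\;\sigma_i+\sum_{k:\,\max H_k=i}g_k(\vc{x}_{H_k})\;=\;\sigma_{i+1}.
\]
In particular, the two arcs are added even if $i=n$. Merging keeps them parallel and cannot raise the state of their head, and arc reduction keeps the extreme labels. Hence iteration $i$ ends with arcs of labels $\alpha\le x_i\le\beta$ from $\mt{u}$ to a node $\mt{v}\in\mt{U}_{i+1}$ with $\mt{s}(\mt{v})\le\xi\le\sigma_{i+1}$. By \eqref{eq:prism}, we have $(x_1,\dots,x_i)\in\mc{P}(\mt{v})$, so $\mt{v}$ satisfies \eqref{eq:inv}.
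\end{proof}

\subsection{Consequences of the Argument}\label{sub:consequences}

When $\omega$ is so large that no merging occurs, Theorem~\ref{thm:main} becomes \cite[Proposition~3.3]{DKQ}. The two propositions that precede it in \cite{DKQ} follow from one identity.

\begin{remark}\label{rem:recursion}
Let $\mt{v}\ne\mt{r}$ be a node of any DD. For each predecessor $\mt{u}$ of $\mt{v}$, let $\alpha_{\mt{u}}$ and $\beta_{\mt{u}}$ be the least and the greatest label of an arc from $\mt{u}$ to $\mt{v}$. Then
\[
\mc{P}(\mt{v})=\conv\Bigl(\bigcup_{\mt{u}}\mc{P}(\mt{u})\times[\alpha_{\mt{u}},\beta_{\mt{u}}]\Bigr),
\]
because the union contains $\Sol(\mt{v})$ and, by \eqref{eq:prism}, lies in $\mc{P}(\mt{v})$. Only extreme labels occur in this recursion, so arc reduction changes no node polytope, at whatever stage it is applied. This gives \cite[Proposition~3.1]{DKQ}. Projecting the identity onto one coordinate gives the recursion for relative sub-domains in \cite[Proposition~3.2]{DKQ}.
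\end{remark}

The induction does not record how its current node was reached, which allows a further operation on the diagram.

\begin{remark}\label{rem:delete}
Suppose that, at the end of iteration $i<n$, distinct nodes $\mt{v},\mt{w}\in\mt{U}_{i+1}$ satisfy $\mc{P}(\mt{v})\subseteq\mc{P}(\mt{w})$ and $\mt{s}(\mt{w})\le\mt{s}(\mt{v})$. If $\mt{v}$ satisfies \eqref{eq:inv}, then so does $\mt{w}$. Theorem~\ref{thm:main} therefore remains true if the algorithm deletes $\mt{v}$ and its incoming arcs at that point. See \cite{CGS} for dominance rules in discrete DDs.
\end{remark}

The arguments in \cite{DKQ,QD} establish more than the theorem asserts, namely that each feasible point lies in the box spanned by the arcs along one node sequence. The next example shows that this statement can fail where our proof still applies.

\begin{example}\label{ex:delete}
Take the constraint $-x_1^2+2x_2+x_3\le1$ on $\{0,1,2\}^2\times\{0,1\}$, with singleton sub-domains, exact bounds and no merging. The three values of $x_1$ lead to distinct nodes. In $\mt{U}_3$, the node $\mt{w}$ of state $0$ has $\Sol(\mt{w})=\{(0,0),(2,2)\}$, and the node $\mt{v}$ of state $1$ has $\Sol(\mt{v})=\{(1,1)\}$. By Remark~\ref{rem:delete}, we may delete $\mt{v}$. Every remaining node sequence then fixes $(x_1,x_2)$ at a point other than $(1,1)$, so the feasible point $(1,1,0)$ lies in none of their boxes. It still belongs to $\conv(\Sol(\mt{D}))$, as the midpoint of the encoded points $(0,0,0)$ and $(2,2,0)$. \hfill$\blacksquare$
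\end{example}

\section{Spatial Branch-and-Bound}\label{sec:sbb}

The framework of \cite{DKQ} also needs the relaxations to become exact as branching shrinks the domain to a point. This is proved for unit width in \cite[Proposition~5.2]{DKQ}, and extended there to larger widths by decomposing the diagram. We derive it for all widths at once.

A \emph{box} is a product $\mc{B}\subseteq\mc{D}$ of nonempty sets of the same types as the $\mc{D}_i$. We write $\mc{B}^m\searrow\{\tilde{\vc{x}}\}$ when the boxes $\mc{B}^m$ are nested and converge to $\{\tilde{\vc{x}}\}$ in the Hausdorff distance. Since boxes are closed, each $\mc{B}^m$ then contains $\tilde{\vc{x}}$.

\begin{definition}[{\cite[Definitions~5.1 and~5.2]{DKQ}}]
A \emph{rule} for $g_k$ assigns to each box $\mc{B}$ a lower bound $\eta_k(\mc{B})$ for $g_k$ on $\mc{B}$. The rule is \emph{convergent} if $\eta_k(\mc{B})\ge\eta_k(\mc{B}')$ whenever $\mc{B}\subseteq\mc{B}'$, and $\eta_k(\mc{B}^m)\to g_k(\tilde{\vc{x}}_{H_k})$ whenever $\mc{B}^m\searrow\{\tilde{\vc{x}}\}$.
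\end{definition}

\begin{proposition}\label{prop:conv}
Fix a convergent rule for each term, and let $\mc{B}^m\searrow\{\tilde{\vc{x}}\}$. Let $\mt{D}^m$ be any output of Algorithm~\ref{alg:dd} on the domain $\mc{B}^m$, with these rules applied to the boxes in line~\ref{ln:bound}.
\begin{itemize}
\item[(i)] If $g(\tilde{\vc{x}})\le b$, then the sets $\conv(\Sol(\mt{D}^m))$ converge to $\{\tilde{\vc{x}}\}$. They are nested if each variable has a single sub-domain.
\item[(ii)] If $g(\tilde{\vc{x}})>b$, then $\Sol(\mt{D}^m)=\emptyset$ for all large $m$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Theorem~\ref{thm:main} and the choice of labels give
\[
\tilde{\vc{x}}\in\conv(\Sol(\mt{D}^m))\subseteq\conv(\mc{B}^m),
\]
and the diameter of the last set tends to zero. With a single sub-domain per variable, the nonempty set $\Sol(\mt{D}^m)$ is the vertex set of $\conv(\mc{B}^m)$, so the hulls are nested.

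(ii) A merged node takes the state of one of its members. Each value $\xi$ in iteration $n$ is therefore a sum of $q$ bounds, one for each term, all computed on boxes inside $\mc{B}^m$. Hence $\xi\ge\sum_{k=1}^q\eta_k(\mc{B}^m)$. This sum tends to $g(\tilde{\vc{x}})>b$, so no arc enters $\mt{t}$ once $m$ is large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The relaxation theorem of Davarnia, Kiaghadi and Qiu follows from one invariant. For each feasible point, every layer has a node whose polytope contains the initial coordinates of the point, and whose state is at most the sum of the terms completed so far. This invariant covers non-separable terms, arbitrary valid bounds, arbitrary merging and arc reduction in a single step, and it is preserved when dominated nodes are deleted.

\end{document}
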